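# The Minimax Price of Model Error for Online Matching in Growing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree grows to $n$ vertices one leaf at a time, and a policy that holds a forecast of the growth law must accept or reject each edge irrevocably. Gałązka and Wdowicka showed that, for affine forecasts, regret against an online oracle can be kept below twice the cumulative total-variation error. Their lower bound for arbitrary policies is smaller by a factor of two. We close this gap. If an affine forecast gives each leaf at least a fixed fraction of its uniform probability, the minimax regret under an error budget $1\le B=o(n)$ is $(2-o(1))B$, even for randomised policies that know $B$.

For a fixed uniform–preferential forecast and $10\le B\le c_0n$, we also find the exact order of the second term. It is $B(B/n)^{1/4}$ under positive reinforcement and $B(B/n)^{1/3}$ under uniform attachment. In this family we determine the order of the additive cost of lowering the coefficient slightly below two, and show that randomisation reduces it. Finally, for every $\gamma>0$, we construct horizon-dependent convex attachment functions with one kink for which an error budget of $n^\gamma$ forces linear regret.

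## 1 Introduction

A policy that distrusts its forecast can randomise the decisions that the forecast regards as close. In a growing tree this appears attractive. Close decisions are cheap to change, and each one determines which vertices remain available much later. We ask how much protection such hedging can give.

Let $P$ be the true growth law and $Q$ the forecast. Following Gałązka and Wdowicka (2026), we measure their discrepancy along the true history $\mathcal H_t$ by
$$
\mathcal E=\mathcal E_n(P,Q)=\sum_{t=2}^{n-1}\mathbb E_P\,\mathrm{TV}\bigl(P_t(\cdot\mid\mathcal H_t),Q_t(\cdot\mid T_t)\bigr).
$$
Write $\mathrm{Reg}(A,P)$ for the expected shortfall of a policy $A$ from the best online policy that knows $P$. Those authors prove that the threshold policy $\pi_Q$ of an affine forecast satisfies $\mathrm{Reg}(\pi_Q,P)\le2\mathcal E$. The possible improvement is measured by
$$
\mathfrak R_n(Q,B)=\inf_A\sup_{P:\,\mathcal E\le B}\mathrm{Reg}(A,P),\qquad
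\mathfrak C_n(Q,\delta)=\inf_A\sup_P\bigl\{\mathrm{Reg}(A,P)-(2-\delta)\mathcal E\bigr\}.
$$
Policies may be randomised and may depend on $n$, $Q$, $B$ and $\delta$. Restricting the second infimum to deterministic policies defines $\mathfrak C_n^{\mathrm{det}}$.

### 1.1 Main results

Call an affine forecast *$\alpha$-regular* if it gives each leaf of a $t$-vertex tree probability at least $\alpha/t$, where $\alpha\in(0,1]$. Let $P_\theta$ be the uniform–preferential law with preferential weight $\theta\in[0,1]$.

1. *Optimality of the coefficient two.* For every $\alpha$-regular affine forecast and $1\le B\le c_0n$,
$$
\bigl(2-C(B/n)^{\alpha/(8\alpha+1)}\bigr)B\le\mathfrak R_n(Q,B)\le2B,
$$
with $c_0,C>0$ depending only on $\alpha$ (Theorem 3.4). Under the hard laws, the degree of each parent has exactly its forecast conditional distribution. Regularity cannot simply be dropped.

2. *The exact order of the available improvement.* Fix $\theta$, and put $\nu=3$ if $\theta=0$ and $\nu=4$ if $\theta>0$. For $10\le B\le c_0n$ and $n^{-1/5}\le\delta\le\delta_0$,
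$$
2B-\mathfrak R_n(P_\theta,B)\asymp B(B/n)^{1/\nu},\qquad
\mathfrak C_n(P_\theta,\delta)\asymp\delta^{\nu+1}n,\qquad
\mathfrak C_n^{\mathrm{det}}(P_\theta,\delta)\asymp\delta^{\nu}n.
$$
All constants depend only on $\theta$ (Theorem 4.5). Explicit policies attain these orders.

3. *Instability beyond affine forecasts.* For every $\gamma\in(0,1)$ and all large $n$, there is an increasing convex attachment function with two affine pieces, depending on $n$, whose forecast has $\mathfrak R_n(Q,n^\gamma)\ge c_\gamma n$ (Proposition 5.1).

### 1.2 Structure of the argument

Section 2 expresses regret through decision margins. In Section 3 the oracle reverses a hidden subset of the close decisions. Each reversal travels down a path of first children and changes the availability of one leaf. Shortly before the horizon, the true law moves probability between such leaves. A policy that does not know the subset pays more for hedging than it recovers.

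Section 4 proves the matching upper bounds. One disagreement with the oracle can exceed the rate $2-\delta$ by only $O(\delta^2)$ in total, so only margins of this order matter. There are about $\delta^2n$ such edges when $\theta>0$ and $\delta n$ when $\theta=0$, which explains the two exponents. Section 5 gives the nonaffine example.

### 1.3 Related work

The model, the separable value function and the bound $2\mathcal E$ are due to Gałązka and Wdowicka (2026). Their four-vertex examples give regret $2\mathcal E$ for $\pi_Q$ under a particular tie convention, but only $\mathcal E$ for arbitrary policies. They point out the resulting gap. Our lower bounds require long horizons and do not use exact ties.

Lobel and Parr (2024) give a tight form of the simulation lemma of Kearns and Singh (2002). It compares the values of one policy in two models, whereas we optimise over policies in a specific control problem. Our Lemma 2.2 uses the telescoping behind that lemma and the performance-difference identity of Kakade and Langford (2002).

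Benomar and Perchet (2025) use randomisation to exchange consistency for smoothness in line search and one-max search. Our hedging has the same purpose, although the constructions differ. Bosek et al. (2026) show that $4/7$ is the optimal randomised competitive ratio on forests, with hard instances that are growing trees. Their benchmark is offline and involves no forecast. We describe policies by their marginal probabilities and use the rounding that appears there and in Jiang and Zhang (2024).

## 2 Model and decision margins

Step $1$ offers the seed edge $\{1,2\}$, and we regard $1$ as the parent of $2$. At step $t=2,\dots,n-1$, vertex $t+1$ attaches to a parent in the current tree $T_t$. Degrees in $T_t$ are written $d_t(v)$, and $U_t$ is the set of free (unmatched) vertices just before step $t$. An edge can be accepted only if its parent is free. The growth law may depend on the whole graph history, but not on the decisions or random choices of the policy. The final matching of $A$ is $M_n^A$.

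An *affine forecast* selects $v$ with probability $q_t(d_t(v))$. Here $q_t(d)=a_t+\beta_td\in[0,1]$ for $1\le d<t$, the coefficients are deterministic, $\beta_t\ge0$, and $ta_t+2(t-1)\beta_t=1$. The law $P_\theta$ has
$$
q_t(d)=\frac{1-\theta}{t}+\frac{\theta d}{2(t-1)}
$$
and is $\frac12$-regular. Positive constants $c,C$ may change between occurrences and depend only on the fixed parameter $\alpha$, $\theta$ or $\gamma$ in use.

Put $r_t=q_t(1)$. Since $tr_t+(t-2)\beta_t=1$, we have $r_t\le1/t$, and $q_t(2)\le2/t$ and $q_t(3)\le4/t$ for $t\ge4$. The number $L_t$ of leaves satisfies $\mathbb E_QL_{t+1}=(1-r_t)\mathbb E_QL_t+1$. Hence
$$
\mathbb E_QL_t\ge t/2.\tag{1}
$$

Define prices by $b_n(d)=0$ and
$$
h_t(d)=\max\{b_{t+1}(d+1),1-b_{t+1}(1)\}-b_{t+1}(d),\qquad b_t(d)=b_{t+1}(d)+q_t(d)h_t(d).\tag{2}
$$

**Proposition 2.1** (Gałązka and Wdowicka, 2026, Proposition 2.2 and Lemma 3.1). *For an affine forecast, $b_t(d)$ and $h_t(d)$ lie in $[0,1]$, and $b_t(d)$ is nondecreasing in $d$. The optimal continuation value under $Q$ is $V_t=c_t+\sum_{v\in U_t}b_t(d_t(v))$, where $c_n=0$ and $c_t=c_{t+1}+b_{t+1}(1)$.*

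The *margin* of an edge offered at step $t$ with parent degree $d$ is
$$
\Delta_t(d)=1-b_{t+1}(d+1)-b_{t+1}(1),
$$
where $d=0$ for the seed. It is nonincreasing in $d$ and nondecreasing in $t$. The policy $\pi_Q$ accepts the feasible edges of nonnegative margin. A policy *deviates* if it takes the opposite action at a feasible edge, and otherwise it *conforms*. Let $\Gamma^A$ be the sum of the absolute margins at which $A$ deviates.

**Lemma 2.2** (Value identity). *Let $V$ be the optimal value under an affine forecast $Q$. For every policy $A$ and law $P$,*
$$
\mathbb E_P|M_n^A|=V-\mathbb E_P\Gamma^A+\sum_{t=2}^{n-1}\mathbb E_P\sum_{v\in U_t}\bigl(P_t(v)-Q_t(v)\bigr)h_t(d_t(v)).\tag{3}
$$

*Proof.* Track the number of accepted edges plus $V_t$. If the parent at step $t$ is $v$, a conforming action changes this quantity by
$$
\mathbf 1_{\{v\in U_t\}}h_t(d_t(v))-\sum_{u\in U_t}Q_t(u)h_t(d_t(u)).
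$$
A deviation subtracts the absolute margin. After the seed, the quantity equals $V$ less the cost of any deviation there. Sum and take expectations. ∎

Write $\mu_t=\Delta_t(1)$ and $\Pi_{s,t}=\prod_{u=s}^{t-1}(1-2r_u)$. For an $\alpha$-regular forecast and $3\le s\le t$,
$$
\frac{(s-1)(s-2)}{(t-1)(t-2)}\le\Pi_{s,t}\le(s/t)^{2\alpha}.\tag{4}
$$
If $\mu_t\ge0$, then (2) gives, for all $u\ge t$,
$$
h_u(1)=1-2b_{u+1}(1),\qquad1-2b_u(1)=\Pi_{u,n}.\tag{5}
$$

For $P_0$, backward induction shows that the prices do not depend on $d$ and are at most $\frac12$. Thus $h_t(d)=\mu_t$, and the edge $e_i$ that creates vertex $i$ has margin
$$
\Delta(e_i)=\frac{(i-1)(i-2)}{(n-1)(n-2)}.\tag{6}
$$
This is at most $(i/n)^2$, and at least $\frac29(i/n)^2$ when $i\ge3$.

**Lemma 2.3** (A window of close decisions). *Let $Q$ be $\alpha$-regular and $0<w\le\frac14$. Put $I_w=\{t:w\le\mu_t\le2w\}$, and let $s_0$ be the first step with $\mu_t\ge w$. Then $s_0+1\ge nw^{1/(2\alpha)}$. If $s_0\ge4$, the interval $I_w$ contains at least $\lfloor ws_0/3\rfloor$ steps, all smaller than $0.85n$.*

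*Proof.* By (4) and (5), $w\le\mu_{s_0}\le1-2b_{s_0+1}(1)\le((s_0+1)/n)^{2\alpha}$. For $t\ge4$,
$$
\mu_t-\mu_{t-1}=q_t(1)h_t(1)+q_t(2)h_t(2)\le3/t.
$$
This gives the bound on the length. Since $\mu_{n-1}=1$, it also gives $\mu_t\ge1-3\log(n/t)$, which exceeds $\frac12$ for $t\ge0.85n$. ∎

**Lemma 2.4** (Margins under reinforcement). *The following hold for large $n$.*

(a) *If an affine forecast has $q_t(d)\ge\zeta d/t$ for all $t,d$, with $\zeta>0$, then there is $x_0=x_0(\zeta)>0$ such that every edge of $T_{\lfloor x_0n\rfloor}$ has margin at most $-\frac12$.*

(b) *For $P_\theta$ with $\theta>0$ there is $w_0>0$ with the following property. If $1/n\le w\le w_0$, each set $J_d=\{t:|\Delta_t(d)|\le w\}$ lies in $[cn,n)$ and has at most $Cwn$ elements.*

*Proof.* Put $s=\lceil0.9n\rceil$. For $u\ge s$ we have $b_u(1)\le\sum_{j\ge s}r_j\le\frac19$. In (2), replace the maximum by its first argument before step $s$ and by its second argument thereafter. This shows that $b_t(1)$ is at least $\frac89$ times the probability that a leaf of $T_t$ receives a child at some step $u\ge s$.

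A vertex of degree $d$ in $T_s$ receives no such child with probability at most $e^{-\zeta d/11}$. The degree in $T_s$ dominates a sum of independent Bernoulli variables with means $\zeta/u$, $t\le u<s$. The failure probability is therefore at most $(t/s)^{c(\zeta)}$. So $b_t(1)\ge\frac34$ for $t\le x_0n$, which proves (a).

For (b), part (a) gives the location of $J_d$. It also shows that the first step $t_*$ with $\mu_{t_*}\ge0$ is at least $cn$. Hence $1-2b_{t_*}(1)\ge c_1>0$ by (4) and (5).

If $t\in J_d$, then $\mu_t\ge-w$, and we claim that $b_{t+1}(1)\le b_{t_*}(1)+w$. For $t\ge t_*$ this follows from monotonicity in time. For $t<t_*$ the difference of the two prices is at most $\mu_{t_*-1}-\mu_t\le w$. Consequently $h_t(1)\ge1-2b_{t+1}(1)\ge c_1/2$ when $w\le c_1/4$. Between consecutive elements of the interval $J_d$, the margin thus increases by at least $r_th_t(1)\ge c/n$. ∎

## 3 Sharpness for arbitrary policies

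This section treats three settings together. Put $\nu=8+1/\alpha$ for a general $\alpha$-regular forecast, $\nu=3$ for $P_0$, and $\nu=4$ for $P_\theta$ with $\theta>0$.

### 3.1 Guarded leaves

We need many leaves whose availability cannot be changed cheaply.

**Definition 3.1.** A *$w$-guarded set* at a deterministic time $s$ is a set $W$ of leaves of $T_s$, other than $1$ and $2$, with distinct *guard edges* $g(v)$ of $T_s$ for $v\in W$. The set and its guards are determined by $\mathcal H_s$. Each guard has absolute margin at least $w$, and every execution that conforms at $g(v)$ has $v\in U_s$. A member of $W$ is a *candidate* if its first child arrives at a step in $I_w$. Let $N$ be the expected number of candidates under $Q$.

**Lemma 3.2** (Supply of candidates). *In each setting, if $w$ is sufficiently small and $nw^{\nu/2}\ge1$, there is a $w$-guarded set with $wN\ge cnw^{\nu/2}$.*

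*Proof.* Consider the first two settings. Take three consecutive blocks of $\ell=\lfloor\min\{|I_w|,s_0\}/3\rfloor$ steps at the start of $I_w$, and put $s=s_0+2\ell$. Suppose that a leaf $u$ of $T_{s_0}$ receives exactly one child in the first block and exactly one child $v$ in the second. Include $v$ in $W$ if it is still a leaf in $T_s$. Its guard is the edge that $u$ received in the first block. Conforming there leaves $u$ matched, so $v$ is born free.

Prescribe one step in each block, for the two children of $u$ and the first child of $v$. This pattern produces a candidate with probability at least
$$
(\alpha/(2s_0))^3(1-5/s_0)^{s_0}\ge cs_0^{-3}.
$$
By (1), $N\ge cs_0(\ell/s_0)^3$. In general, Lemma 2.3 gives $\ell\ge cws_0$ and $s_0\ge cnw^{1/(2\alpha)}$. For $P_0$, formula (6) gives $\ell\asymp s_0\asymp n\sqrt w$. The hypotheses make $\ell$ and $s_0$ large in both cases, so rounding is harmless.

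For $\theta>0$, let $s$ be the first step with $\mu_s>-w$. By Lemma 2.4(a), $s\ge cn$, and all edges of $T_s$, including the seed, have margin at most $-w$. Take all leaves other than $1$ and $2$, each guarded by its own edge. Such a leaf stays a leaf up to any given step with probability at least $(s-1)/(n-1)$. Since $|I_w|\ge cwn$, it becomes a candidate with probability at least $cw$. Now use (1). ∎

### 3.2 Moving probability between paired leaves

The *path* of a candidate starts at that vertex and repeatedly passes to the first child. Its last vertex is its *tip*. Different candidates have disjoint paths. Every path edge arrives at a leaf and has margin at least $w$.

Consider an execution that conforms at the guard. If it also conforms along the path, the tip is free exactly when the path has an even number of edges. If it rejects the first path edge and conforms on the others, the tip is free exactly when that number is odd.

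Number the candidates in the order in which their first children arrive, and pair number $2i-1$ with number $2i$. For $1/n\le\eta\le1/100$, put
$$
m=n-\lceil\eta n\rceil,\qquad p=b_m(1).
$$
Then $m\ge0.98n$ and $\mu_m>0$. Equations (4) and (5) give
$$
p=\sum_{t=m}^{n-1}r_t\Pi_{m,t},\qquad c\eta\le p\le3\eta.\tag{7}
$$

Call a pair *active* if its two paths in $T_m$ have opposite parities. All pairs are known at time $t_0=\lceil0.9n\rceil$. Under $Q$, the total length of a pair then increases at step $t$ with probability $2r_t$, whatever the history. Each pair is therefore active with conditional probability at least
$$
(1-\Pi_{t_0,m})/2\ge\kappa,
$$
for a constant $\kappa\in(0,1)$. For an active pair, let $z^+$ and $z^-$ be the tips in $T_m$ of the odd and the even path.

Let $\mathcal K$ be a collection of active pairs determined by $\mathcal H_m$, and let $\lambda\in[0,1]$. The law $P^{\mathcal K,\lambda}$ differs from $Q$ only at steps $t\ge m$. For each pair in $\mathcal K$, as long as both $z^+$ and $z^-$ remain leaves, it sets
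$$
P_t(z^+)=(1+\lambda)r_t,\qquad P_t(z^-)=(1-\lambda)r_t.
$$
Probability moves only between leaves, so the conditional law of the parent's degree is unchanged.

Say that $A$ *spoils* a candidate if it deviates at the guard or on the path in $T_m$. Let $\Gamma_m^A$ be the part of $\Gamma^A$ incurred in $T_m$. All guards and path edges are distinct, so $A$ spoils at most $\Gamma_m^A/w$ candidates.

**Lemma 3.3** (Gain from paired leaves). *Let $P=P^{\mathcal K,\lambda}$. Then $\mathcal E=\lambda p\,\mathbb E_Q|\mathcal K|$. Let $O$ be an online policy that rejects the first path edges of some candidates, including all those in pairs of $\mathcal K$, and conforms elsewhere. If $A$ spoils $X$ candidates in pairs of $\mathcal K$, then*
$$
\mathrm{Reg}(A,P)\ge2(1-2p)\mathcal E-\mathbb E_Q\Gamma^O+\mathbb E_Q\Gamma_m^A-p\,\mathbb E_QX.\tag{8}
$$

*Proof.* While a pair is perturbed, its total probability remains $2r_t$. Given the history and decisions at time $m$, it is thus still perturbed at step $t$ with probability $\Pi_{m,t}$. It then contributes $\lambda r_t$ to the total variation, and (7) gives the formula for $\mathcal E$.

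The availability of a leaf cannot change until it receives a child. For any policy, the contribution of one pair to the last term of (3) is therefore
$$
\lambda G\bigl(\mathbf 1_{\{z^+\in U_m\}}-\mathbf 1_{\{z^-\in U_m\}}\bigr),\qquad
G=\sum_{t=m}^{n-1}r_t\Pi_{m,t}h_t(1)\in[(1-2p)p,\,p].
$$
The bracket is $1$ for $O$. For $A$ it is at most $-1$ plus the number of spoiled members of the pair. Subtract the two instances of (3). The remaining variables in (8) are determined by time $m$, up to which $P$ and $Q$ agree. ∎

### 3.3 The lower bounds

**Theorem 3.4** (The coefficient two is minimax). *In each of the three settings there are $c_0,C>0$ such that, for $1\le B\le c_0n$,*
$$
\bigl(2-C(B/n)^{1/\nu}\bigr)B\le\mathfrak R_n(Q,B)\le2B.
$$

*Proof.* The upper bound is the inequality $\mathrm{Reg}(\pi_Q,P)\le2\mathcal E$, which also follows from (3).

For the lower bound, take $w=C_1(B/n)^{2/\nu}$, with $C_1\ge1$ so large that Lemma 3.2 gives $wN\ge8B/\kappa$. A small $c_0$ makes $w$ small. Put
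$$
\eta=\sqrt w,\qquad k=\Bigl\lfloor\frac{\kappa pN}{4B}\Bigr\rfloor.
$$
Since $p\ge c\sqrt w\ge w$ and $B\ge1$,
$$
k\ge\frac{\kappa pN}{8B}\ge\frac pw,\qquad N\ge4k.\tag{9}
$$

Assign candidates $2i-1$ and $2i$ to class $i\bmod k$. The class is known when the first path edge arrives. If there are $Z$ candidates, each class contains at least $Z/(2k)-1$ complete pairs and at most $Z/k+2$ candidates. The collection $\mathcal K_j$ of active pairs in class $j$ thus satisfies
$$
\mathbb E_Q|\mathcal K_j|\ge\kappa N/(4k)\ge B/p.
$$
Choose $\lambda_j\le1$ so that $P^j=P^{\mathcal K_j,\lambda_j}$ has error exactly $B$. Let $O_j$ reject the first path edges in class $j$ and conform elsewhere. Then
$$
\mathbb E_Q\Gamma^{O_j}\le2w(N/k+2)\le\frac{32wB}{\kappa p}\le C\sqrt w\,B.
$$

Fix any policy $A$ and average (8) over $j$. Each spoiled candidate belongs to one class, so
$$
\frac1k\sum_j\mathrm{Reg}(A,P^j)\ge2(1-2p)B-C\sqrt w\,B+\Bigl(1-\frac p{kw}\Bigr)\mathbb E_Q\Gamma_m^A.
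$$
The last term is nonnegative by (9), and $p\le3\sqrt w$. ∎

A deterministic policy loses more, because the true law can avoid the candidates that it spoils.

**Proposition 3.5** (Deterministic policies). *For $Q=P_\theta$ and $n^{-1/5}\le\delta\le\delta_0$, with $\delta_0$ small, $\mathfrak C_n^{\mathrm{det}}(Q,\delta)\ge c\delta^\nu n$.*

*Proof.* Take $\eta=\delta/24$ and $w=c_2\delta^2$, with $c_2$ fixed below. For small $\delta_0$, Lemma 3.2 applies and $N\ge4$. If $\mathbb E_Q\Gamma^A\ge\kappa wN/8$, take $P=Q$. Its error is zero and its regret is $\mathbb E_Q\Gamma^A$.

Otherwise, let $\mathcal K$ consist of the active pairs with no spoiled member. This collection is determined by $\mathcal H_m$, and $\mathbb E_Q|\mathcal K|\ge\kappa N/4-\kappa N/8$. Take $\lambda=1$, and let $O$ reject every first path edge. Since $4p\le\delta/2$, inequality (8) gives
$$
\mathrm{Reg}(A,P)-(2-\delta)\mathcal E\ge\delta p\kappa N/16-2wN\ge wN,
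$$
provided $c_2$ is small. In both cases Lemma 3.2 completes the proof. ∎

Some nondegeneracy is necessary in Theorem 3.4. Take $q_t(d)=(d-1)/(t-2)$ for $t\ge3$. Then $b_t(1)=0$ for $t\ge3$ and $b_2(1)=\frac12$, so $\pi_Q$ accepts every feasible edge. Every vertex with $Q_t(v)>0$ is then matched by $\pi_Q$. Identity (3) gives $\pi_Q$ value at least $V$ and the oracle value at most $V+\mathcal E$. The coefficient for this forecast is at most one.

## 4 Hedging in the uniform–preferential family

Throughout this section $Q=P_\theta$, $n^{-1/2}\le\delta\le\delta_0$ with $\delta_0$ small, and
$$
w=12\delta^2.
$$
An edge is *cheap* if its absolute margin is at most $w$.

### 4.1 Exposed vertices

The *level* $y_t(v)$ is the probability that $v$ is free under $A$, given the graph history. Vertex $1$ starts at level $1$. When an edge arrives at a parent of level $y$, our policies choose $x\in[0,y]$ from the graph history and accept with probability $x/y$ if the parent is free. The new levels are $y-x$ for the parent and $1-x$ for the child.

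Conforming means $x=y$ at a nonnegative margin and $x=0$ at a negative one. A *hedge* is made only at level $1$. It takes $x=1-\delta$ at a nonnegative margin and $x=\delta$ at a negative one. Our policies otherwise use $x\in\{0,y\}$, so all levels lie in $\{0,\delta,1-\delta,1\}$.

Fix $P$ and a deterministic optimal policy $O$ for $P$. Let $o_t(v)$ indicate that $v$ is free under $O$. Call $v$ *exposed* if $|y_t(v)-o_t(v)|=1$. At every other vertex this difference is at most $1-\delta$.

An edge is *neutral* if it leaves neither endpoint exposed. It is a *transfer* if its parent was exposed, exactly one endpoint is exposed afterwards, and this endpoint is the child whenever the margin exceeds $w$. The update rule gives three facts.

- (F1) If $A$ and $O$ both conform, the edge is neutral or a transfer.
- (F2) A cheap edge at a parent of level $0$ is neutral or a transfer.
- (F3) A hedged edge is neutral.

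Choose a set $\mathcal S$ of *sources* that contains every edge that is neither neutral nor a transfer. A source places a new token on each exposed endpoint. When a vertex with a token receives a child, that token follows the exposure if the edge is a transfer outside $\mathcal S$, and is removed otherwise. Every exposed vertex then carries one token.

A source is *harmful* if one of its tokens lies, at some time $t\le n-2$, on a vertex $v$ with $h_t(d_t(v))>1-\delta$. Let $\mathcal S_{\rm h}$ be the set of harmful sources.

**Lemma 4.1** (Cost of exposure). *For every such policy and choice of sources,*
$$
\mathrm{Reg}(A,P)\le(2-\delta)\mathcal E+\delta+\mathbb E_P\bigl[\Gamma^A+w|\mathcal S_{\rm h}|-\Gamma^O\bigr].\tag{10}
$$

*Proof.* By (3),
$$
\mathrm{Reg}(A,P)=\mathbb E_P[\Gamma^A-\Gamma^O]+\sum_t\mathbb E_P\sum_v(P_t(v)-Q_t(v))\,h_t(d_t(v))\,(o_t(v)-y_t(v)).
$$
Terms with $P_t(v)>Q_t(v)$ contribute at most $\mathcal E$. Every other term is at most
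$$
(1-\delta)(Q_t(v)-P_t(v))+\delta Q_t(v)\mathbf 1\{v\text{ is exposed and }h_t(d_t(v))>1-\delta\}.
$$
The first parts sum to $(1-\delta)\mathcal E$. The second parts at step $n-1$ sum to at most $\delta$. It remains to show that each token contributes at most $w/2$ to the second parts at earlier steps.

Let $t\le n-2$ be the first step at which the token contributes, and let $d$ be the degree of its vertex then. By (2), $b_{t+1}(d)<\delta$. For $u>t$ this gives $h_u(d)\ge1-2\delta\ge\frac12$, so
$$
\sum_{u>t}q_u(d)\le2b_{t+1}(d)\le2\delta.
$$
Since $q_u(d+1)\le2q_u(d)$, we also have $b_{t+1}(d+1)\le4\delta$. From step $t$ on, every edge with parent degree at most $d$ therefore has margin at least $1-5\delta>w$. At such an edge the token is removed or moves to the new leaf, so the degree of its vertex never exceeds $d$. Finally, $q_t(d)\le2q_{t+1}(d)\le4\delta$. The token contributes at most $\delta\sum_{u\ge t}q_u(d)\le6\delta^2=w/2$. ∎

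The next lemma allows us to count sources under the forecast.

**Lemma 4.2** (Following one vertex). *Let $F\in[0,1]$ be a function of the final history. Suppose that, for each $t\ge s$, the history $\mathcal H_t$ designates at most one vertex $v_t$. Suppose also that, given $\mathcal H_t$, the value $\mathbb E_Q[F\mid\mathcal H_{t+1}]$ depends only on whether the next parent is $v_t$. Then*
$$
\mathbb E_P[F\mid\mathcal H_s]\le\mathbb E_Q[F\mid\mathcal H_s]+\mathbb E_P\Bigl[\sum_{t\ge s}|P_t(v_t)-Q_t(v_t)|\Bigm|\mathcal H_s\Bigr],
$$
*where steps with no designated vertex contribute zero. For a family of such functions that never designate the same vertex at the same step, the expected error terms sum to at most $2\mathcal E$.*

*Proof.* The process $\mathbb E_Q[F\mid\mathcal H_t]$ is a $Q$-martingale. Given $\mathcal H_t$, its next value is one of at most two numbers in $[0,1]$. Its drift under $P$ is thus at most $|P_t(v_t)-Q_t(v_t)|$. Sum over $t$. The last assertion follows from $\sum_v|P_t(v)-Q_t(v)|=2\,\mathrm{TV}(P_t,Q_t)$. ∎

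### 4.2 Positive reinforcement

For $\theta>0$, the policy $A_\delta$ conforms at every edge that is not cheap. At a cheap edge it hedges if the parent has level $1$, and takes $x=y$ otherwise.

**Proposition 4.3.** *If $\theta>0$, then for every $P$,*
$$
\begin{aligned}
\mathrm{Reg}(\pi_Q,P)&\le(2-\delta+C\delta^2)\mathcal E+\delta+C\delta^4n,\\
\mathrm{Reg}(A_\delta,P)&\le(2-\delta+C\delta^2)\mathcal E+\delta+C\delta^5n.
\end{aligned}
$$

*Proof.* Let $Z_1$ and $Z_2$ count the vertices that are the parent in at least one and at least two cheap edges, respectively. Let $Z_3$ count the vertices that are born at a step in $J_1$ and receive their first child at a step in $J_1$. We first show that
$$
\mathbb E_PZ_1\le Cwn+2\mathcal E,\qquad\mathbb E_P(Z_2+Z_3)\le Cw^{3/2}n+4\mathcal E.\tag{11}
$$

*Counting cheap edges.* Let $n_t(d)$ be the expected number of vertices of degree $d$ under $Q$, and put $\rho_d=1/(d(d+1)(d+2))$. We claim that $n_t(d)\le120(t-1)\rho_d$. This is trivial for $d\le3$ and for $d\ge t$. The other cases follow by induction from
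$$
n_{t+1}(d)=(1-q_t(d))n_t(d)+q_t(d-1)n_t(d-1)
$$
and the inequality
$$
(t-1)\bigl(q_t(d-1)\rho_{d-1}-q_t(d)\rho_d\bigr)\le\rho_d\qquad(d\ge4).
$$
The left side is affine in $\theta$. It equals $\rho_d$ at $\theta=1$ and is at most $3\rho_d/(d-1)$ at $\theta=0$.

Since $q_t(d)\le d/t$, Lemma 2.4(b) bounds the expected number of cheap edges with parent degree $d$ by $Cwn/d^2$. Hence $\mathbb E_QZ_1\le Cwn$.

Condition on one such edge, with parent $v$. It arrives after time $cn$, and the expectation of $d_t(v)(d_t(v)+1)$ grows by a factor at most $1+2/t$ per step. The expected number of later cheap edges at $v$ is therefore at most
$$
\sum_j|J_j|\frac{Cj}{n}\Pr\nolimits_Q(d_n(v)\ge j)\le Cw\,\mathbb E_Q\,d_n(v)^2\le Cwd^2.
$$
It follows that $\mathbb E_QZ_2\le Cwn\sum_d\min\{d^{-2},w\}\le Cw^{3/2}n$. Also $\mathbb E_QZ_3\le C|J_1|^2/n\le Cw^2n$.

Each $Z_i$ is a sum over $v$ of indicators determined by the degree trajectory of $v$, which is a Markov chain under $Q$. Lemma 4.2 now gives (11).

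*The two policies.* Take as sources exactly the edges that are neither neutral nor transfers. By (F1), a source that is not cheap is a deviation of $O$ of cost greater than $w$. Its net contribution to (10) is nonpositive.

For $\pi_Q$, facts (F1) and (F2) show that a cheap source has a parent that is free under both policies, and that exactly one policy accepts it. This happens at most once per parent. There are thus at most $Z_1$ cheap sources, and the first bound follows.

For $A_\delta$, call a cheap edge a *collision* if its parent has level strictly between $0$ and $1$. By (F2) and (F3), every cheap source is a collision. Each vertex is the parent in at most one hedge and at most one collision.

Suppose that a collision is the first cheap edge with parent $v$. Earlier edges with parent $v$ could only preserve its level or set it to zero. So $v$ was born with a fractional level, no earlier than the first hedge. From that step on, $\mu_t\ge-w$. If the first child of $v$ had arrived with $\mu_t>w$, the level of $v$ would have become zero. Hence $v$ is counted by $Z_3$.

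There are therefore at most $Z_2+Z_3$ collisions. A hedge adds at most $\delta w$ to the conditional expectation of $\Gamma^A$, and a collision adds at most $w$. The expectation in (10) is at most $\delta w\,\mathbb E_PZ_1+2w\,\mathbb E_P(Z_2+Z_3)$. Apply (11). ∎

### 4.3 Uniform attachment

When $\theta=0$, a constant fraction of the early vertices receive several cheap edges, so the preceding count is too large. We allow these edges to create exposure and remove it by a later hedge.

Put $\tau=7\sqrt w\,n$, so that $\tau\le\sqrt\delta\,n$ for small $\delta$. For $2\le i\le\tau$, define the deadline
$$
D_i=\bigl\lceil\min\{i(\tau/i)^{9/4},\sqrt\delta\,n\}\bigr\rceil.
$$
Let $R_i$ be the label of the first child of the next sibling of $i$, or infinity if there is none. The policy $A_\delta$ hedges at $e_j$ if the parent has level $1$ and either $j\le\tau$ or $j=R_i\le D_i$ for some $i\le\tau$. It conforms elsewhere. These conditions can be checked when $e_j$ arrives.

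**Proposition 4.4.** *If $\theta=0$, then for every $P$,*
$$
\begin{aligned}
\mathrm{Reg}(\pi_Q,P)&\le(2-\delta)\mathcal E+\delta+C\delta^3n,\\
\mathrm{Reg}(A_\delta,P)&\le(2-\delta+C\delta^2)\mathcal E+2\delta+C\delta^4n.
\end{aligned}
$$

*Proof.* Take as sources all unhedged edges at which $O$ deviates. This is permitted by (F1) and (F3). By (6), a source $e_i$ with $i>\tau$ costs $O$ more than $w$. For $\pi_Q$, the other sources contribute at most $w\tau\le C\delta^3n$ to (10), which proves the first bound.

Now consider $A_\delta$. Under $Q$ and given $\mathcal H_i$, the event $R_i>j$ has the probability of at most one success in independent trials with means $1/t$, $i\le t<j$. If $Y$ counts these successes, then for $i\le j\le n$,
$$
\Pr\nolimits_Q(R_i>j\mid\mathcal H_i)\le9\,\mathbb E\,9^{-Y}\le9(i/j)^{8/9}.\tag{12}
$$
Lemma 4.2 applies to functions of $R_i$: designate the parent of $i$ until its next child arrives, and then that child until it has a child of its own. A vertex with children can be designated only for its youngest child, and a childless vertex only for its preceding sibling. The error terms, summed over $i$, are thus at most $2\mathcal E$.

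*Harmful sources.* Let $e_i$ be a source with $i\le\tau$. It was not hedged, so its parent $u$ had level less than $1$. Since $O$ rejected it, the child is not exposed. The only token lies on $u$, now at level $0$.

When $u$ next receives a child, either $O$ rejects and this token is removed, or $O$ accepts and it moves to a child of level $1$. In the second case, if $R_i\le D_i$, the next edge at that child is hedged and the token is removed. Before time $D_i$ we have $h_t\le4\delta<1-\delta$. So $e_i$ can be harmful only if $R_i>D_i$.

Whether $e_i$ is a source is determined by $\mathcal H_i$. Hence (12) and Lemma 4.2 give
$$
\mathbb E_P\bigl[w|\mathcal S_{\rm h}|-\Gamma^O\bigr]\le2w\mathcal E+\sum_{2\le i\le\tau}\bigl(9w(i/D_i)^{8/9}-\Delta(e_i)\bigr)^+.
$$
The term $i=2$ is at most $9w\le\delta$. If $i\ge3$ and $i(\tau/i)^{9/4}\le\sqrt\delta\,n$, the term vanishes, because
$$
9w(i/\tau)^2=\tfrac9{49}(i/n)^2\le\Delta(e_i).
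$$
The remaining indices satisfy $i\le C\delta^{7/5}n$ and $(i/D_i)^{8/9}\le C\delta^{4/5}$. Together they contribute at most $C\delta^{21/5}n\le C\delta^4n$.

*Cost of hedging.* Hedges with $j\le\tau$ cost at most $\delta\tau^3/n^2\le C\delta^4n$ in expectation. Given the history, the others have expected cost at most
$$
\sum_{i\le\tau}\delta(R_i/n)^2\mathbf 1_{\{R_i\le D_i\}},
$$
and each summand is at most $4\delta^2$. Summing the tail bound (12) yields
$$
\mathbb E_Q\min\{R_i,D_i\}^2\le Ci^{8/9}D_i^{10/9}\le C\tau^{5/2}i^{-1/2}.
$$
The sum over $i\le\tau$ is at most $C\tau^3$. Lemma 4.2 gives $\mathbb E_P\Gamma^A\le C\delta^4n+8\delta^2\mathcal E$. Substitute both estimates into (10). ∎

### 4.4 The optimal rates

**Theorem 4.5.** *Fix $\theta\in[0,1]$, with $\nu=3$ if $\theta=0$ and $\nu=4$ otherwise. There are positive constants $c_0,\delta_0,c,C$, depending only on $\theta$, such that the following hold.*

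(a) *If $10\le B\le c_0n$, then*
$$
cB(B/n)^{1/\nu}\le2B-\mathfrak R_n(P_\theta,B)\le CB(B/n)^{1/\nu}.
$$

(b) *If $n^{-1/5}\le\delta\le\delta_0$, then*
$$
c\delta^{\nu+1}n\le\mathfrak C_n(P_\theta,\delta)\le C\delta^{\nu+1}n,\qquad
c\delta^\nu n\le\mathfrak C_n^{\mathrm{det}}(P_\theta,\delta)\le C\delta^\nu n.
$$

*Proof.* The right inequality in (a) is Theorem 3.4. For the left inequality, use $A_\delta$ with $\delta=c_3(B/n)^{1/\nu}$. For small $c_0$ this value lies in the range of Propositions 4.3 and 4.4. When $\mathcal E\le B$, the regret is at most
$$
(2-\delta/2)B+\delta B/5+Cc_3^\nu\delta B\le(2-\delta/5)B,
$$
provided $c_3$ is small.

The upper bounds in (b) follow from the same propositions with $2\delta$ in place of $\delta$, since $\delta^5n\ge1$. The deterministic lower bound is Proposition 3.5. For the randomised lower bound, take $B=c_4\delta^\nu n$, with $c_4$ so small that Theorem 3.4 gives $\mathfrak R_n(P_\theta,B)\ge(2-\delta/2)B$. The condition $B\ge1$ holds for small $\delta_0$. Therefore
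$$
\mathfrak C_n(P_\theta,\delta)\ge\mathfrak R_n(P_\theta,B)-(2-\delta)B\ge\delta B/2.\qquad∎
$$

## 5 Instability beyond affine forecasts

For a positive function $f$, let $Q_f$ choose each parent with probability proportional to $f$ of its degree. One kink in $f$ allows a short run of errors to change the rest of the process.

**Proposition 5.1.** *Fix $\gamma\in(0,1)$ and put*
$$
a=2/\gamma,\qquad K=\lfloor n^\gamma/2\rfloor,\qquad f(d)=d+a+n^3(d-K)^+.
$$
*For all large $n$, $\mathfrak R_n(Q_f,n^\gamma)\ge cn$.*

*Proof.* Let $P'$ be the affine law with $q_t(d)=(d+a)/((2+a)t-2)$. It is $\frac12$-regular and satisfies Lemma 2.4(a). Put $m=\lfloor x_0n\rfloor$. Let $P''$ follow $P'$ up to time $m$ and then attach every new vertex to vertex $1$.

We first bound the errors by a standard moment calculation (compare Móri, 2005). Under $P'$, the $k$th rising factorial moment of $d_t(v)+a$ is multiplied at each step by $1+k/((2+a)t-2)\le1+k/(at)$. Hence $\mathbb E\,d_n(v)^k\le C_kn^{k\gamma/2}$. Fix $k>6/\gamma$. For large $n$, the probability that some degree exceeds $K$ is at most $n^{-2}$. Until that happens $P'$ and $Q_f$ agree, so $\mathcal E_n(P',Q_f)\le1/n$.

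Under $P''$, vertex $1$ has weight at least $n^3$ after $K$ forced steps. Outside the exceptional event, the other vertices have total weight at most $(2+a)n$. Thus $\mathcal E_n(P'',Q_f)\le K+(3+a)/n\le n^\gamma$.

Fix a policy $A$, and let $\xi$ be the expected number of edges of $T_m$ that it accepts. This is the same under both laws. Identity (3), with forecast and true law both equal to $P'$, gives $\mathrm{Reg}(A,P')\ge\xi/2$.

Under $P''$ the policy has value at most $\xi+1$. Accepting every feasible edge matches every non-leaf of $T_m$. By (1), the expected number of non-leaves is $\sum_{t=2}^{m-1}r_t\mathbb EL_t\ge(m-2)/4$. So $\mathrm{Reg}(A,P'')\ge(m-2)/8-\xi-1$. One of the two regrets is at least $cn$. ∎

Consequently, for no fixed $\epsilon>0$ can any policy guarantee regret $O(n^{1-\epsilon}(1+\mathcal E))$ uniformly over increasing convex attachment forecasts.

## 6 Discussion

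For regular affine forecasts and budgets $1\le B=o(n)$, following the forecast is asymptotically minimax. Randomisation and knowledge of the budget improve only the second-order term. In the uniform–preferential family, the order of that term reflects the behaviour of the margins. They cross zero at a positive rate when $\theta>0$, and vanish quadratically at the start of the process when $\theta=0$.

We have not determined the leading constants of the second-order terms or the crossover as $\theta$ tends to zero with $n$. The exponent in Theorem 3.4 for general regular forecasts is not claimed to be optimal. Our hard laws place all their error near the horizon, so a bound on the error at every step may allow a smaller coefficient. The function in Proposition 5.1 depends on $n$, and stability for fixed nonlinear rules such as $f(d)=\sqrt d$ is not addressed here.

## References

Z. Benomar and V. Perchet (2025). On tradeoffs in learning-augmented algorithms. arXiv:2501.12770.

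B. Bosek, G. Gutowski, P. Putra and A. Zych-Pawlewicz (2026). Tight competitive bounds for online matching on forests. arXiv:2611.12210.

M. Gałązka and H. Wdowicka (2026). Robust and learned online matching in growing trees. arXiv:2609.40077.

T. Jiang and Y. Zhang (2024). Edge arrival online matching: the power of free disposal on acyclic graphs. arXiv:2410.21727.

S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *Proceedings of the 19th International Conference on Machine Learning*, 267–274.

M. Kearns and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 209–232.

S. Lobel and R. Parr (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

T. F. Móri (2005). The maximum degree of the Barabási–Albert random tree. *Combinatorics, Probability and Computing* 14, 339–348.
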